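\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\m}{\mathfrak{m}}
\newcommand{\B}{\mathcal{B}_{\mathfrak{m}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\re}{Re}

\title{Optimal Transferability of Graph Neural Networks\\ using Sampling with Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}

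\begin{document}
\maketitle

\begin{abstract}
A graph neural network (GNN) is transferable if its weights can be reused on another graph without loss of accuracy. Neuman and Bramburger constructed a transferable two-layer network that approximates a bandlimited graphon signal within $\varepsilon$ using $\mathcal{O}(\varepsilon^{-10/9})$ weights. Their guarantees require $\varepsilon^{-10/3}$ vertices for deterministic graphs and about $\varepsilon^{-5.42}$ vertices for random graphs. We show that, with a different filter, the same neurons and weights reproduce the signal exactly. For bandwidth $\m$ and any graphon of minimum degree $\delta$, at most $2\m/\delta+2$ weights suffice, and the leading constant is sharp. Under a bounded variation condition, the network transfers with error $\varepsilon$ to deterministic graphs on $\mathcal{O}(\varepsilon^{-1})$ vertices and random graphs on $\mathcal{O}(\varepsilon^{-2})$ vertices. A second filter, computed without knowledge of the graphon, is exact at every vertex of a sparse random graph, with high probability, once the expected degrees reach the order $\m+\log n$. We prove lower bounds matching each of these orders.
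\end{abstract}

\paragraph{Key words:} graphon, graph neural network, transferability, sampling, erasure, sparse random graph, lower bound

\section{Introduction}

Graph neural networks (GNNs) alternate pointwise nonlinearities with filters that pass information along the edges of a graph. Their weights do not refer to a particular graph, so a network built for one graph can be run on another. Transferability is the property that accuracy survives this change. It matters whenever the graph is too large to train on, or gains and loses vertices over time.

Graphons, the limits of dense graph sequences \cite{Lovasz}, give a standard setting for this question. Graphon neural networks (WNNs) were introduced for this purpose in \cite{RCR}, and general spectral filters were treated in \cite{MLK}. On random graphs with $n$ vertices and edge density of order $p\gtrsim(\log n)/n$, graph convolutional networks approach their limits at the rate $(np)^{-1/2}$ \cite{KBV}. This analysis has been extended to other aggregation rules \cite{CKTV} and to networks of continuous depth \cite{YWT}. A recent summary of the known rates appears in \cite{KV}.

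These results compare a network with its own limit. Neuman and Bramburger \cite{NB} asked how large a network and a graph must be for the output to lie within $\varepsilon$ of a \emph{prescribed} bandlimited signal. For graphons that are positive and Lipschitz near the diagonal, they gave a two-layer ReLU network whose $\mathcal{O}(\varepsilon^{-10/9})$ weights are samples of the signal. It has $L^1$ error $\mathcal{O}(\varepsilon)$, away from the endpoints of $[0,1]$, on deterministic graphs with $n\geq\varepsilon^{-10/3}$. On dense random graphs, their probability bound is informative only when $n\gtrsim\varepsilon^{-244/45}$.\footnote{We quote \cite[Theorems 3.2--3.4]{NB} as stated. The quadrature identity in \cite[Lemma 2.1]{NB} lacks a factor $1/(2N)$, as $f\equiv1$ shows. Our proofs use no result of that paper.} They remark that the exponent $10/9$ can be brought close to $1$, and that polylogarithmically many weights suffice when the graphon is constant near the diagonal. On a one-dimensional lattice, $\mathcal{O}(\log\varepsilon^{-1})$ weights and layers suffice \cite{NWX}. We know of no better bounds for this problem. Stochastic block models and sparse graphs are left open in \cite{NB}.

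We remove the dependence of the number of weights on $\varepsilon$ and find the optimal dependence of the graph size on $\varepsilon$. Our approach treats a missing edge as an erasure. The neurons and weights define a piecewise linear function on $[0,1]$, and each vertex sees this function only at its neighbors. We prove that any sufficiently large part of the function determines the signal. The filter can then act as a decoder, wherever the neighbors lie.

Several ideas are borrowed. Polynomial samples have served as an erasure code since Reed and Solomon \cite{RS}. Stability of frames under erasures was studied in \cite{FM}, and Wang \cite{Wang} proved that Gaussian frames tolerate any fixed proportion of erasures; our Theorem~\ref{thm:samp}(c) is a piecewise linear version of that result. Decoding with uniformly bounded coefficients is the idea of Kashin representations \cite{LV}. Our second filter is a moving least squares rule \cite{LS}, and least squares stencils have been used in GNNs for differential equations \cite{Zhang}. Uniqueness sets for graphon signals are studied in \cite{LRJ,PR}, with bandwidth defined by the spectrum of the graphon. We use Fourier bandwidth, as in \cite{NB}.

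Our contributions are the following.
\begin{enumerate}
\item We prove a sampling theorem with erasures for ReLU expansions of signals of bandwidth $\m$.
\item For every graphon of minimum degree $\delta>0$, we obtain a two-layer WNN with at most $2\m/\delta+2$ weights that reproduces these signals exactly on all of $[0,1]$.
\item We transfer this network to deterministic graphs at the rate $n^{-1}$ and to random graphs at the rate $\sqrt{\m/(np)}$. With a filter computed from the graph, the error at the vertices is zero. Block models and sparse graphs are included.
\item We prove lower bounds on the number of weights, the number of vertices, and the edge density.
\end{enumerate}

Section~\ref{sec:prelim} fixes the notation and the architectures. Section~\ref{sec:results} states the results, and Subsection~\ref{sec:ram} compares them with earlier work. The five theorems are proved in order in Sections~\ref{sec:pfsamp}--\ref{sec:pflower}. Section~\ref{sec:disc} discusses what remains open.

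\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2([0,1])$, $|\cdot|$ for the Euclidean norm, and $\chi_X$ for the indicator of a set $X$. The total variation of a function $h$ on $[0,1]$ is $\TV(h)$. The letter $C$ stands for universal constants. For $n\in\mathbb{N}$, let
\[
x_k:=\frac{k-1}{n},\qquad I_k:=\Big[\frac{k-1}{n},\frac kn\Big),\qquad k=1,\dots,n.
\]
Comparing $h$ with $h(x_l)$ on each $I_l$ gives, for every $k$,
\begin{equation}\label{riemann}
\bigg|\int_0^1h(y)\dd y-\frac1n\sum_{l\neq k}h(x_l)\bigg|\leq\frac{\TV(h)+\sup|h|}{n}.
\end{equation}

\subsection{Graph Neural Networks}

A weighted graph on $n$ vertices is given by a symmetric matrix $\mathbf A\in[0,1]^{n\times n}$ with zero diagonal. We call $l$ a \emph{neighbor} of $k$ if $\mathbf A_{kl}>0$. As in \cite{NB}, vertex $k$ carries the input feature $x_k$, and a graph filter has the form
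\begin{equation}\label{filter}
\mathfrak F(g)(x_k)=\sum_{l=1}^n\mathbf G_{kl}\mathbf A_{kl}\,g(x_l).
\end{equation}
We call $\mathbf G\in\C^{n\times n}$ the \emph{mask}. Signals on graphs of different sizes are compared through their step functions $\overline g:=\sum_kg(x_k)\chi_{I_k}$.

\subsection{Graphons}

A graphon is a symmetric Borel function $W:[0,1]^2\to[0,1]$. It generates the deterministic graph $G_n^{\rm det}$ with $\mathbf A_{kl}=W(x_k,x_l)$ for $k\ne l$. For $p\in(0,1]$, it also generates the simple random graph $G_{n,p}^{\rm ran}$, whose entries $\mathbf A_{kl}$, $k>l$, are independent Bernoulli variables with means $pW(x_k,x_l)$. The density $p$ may depend on $n$. The random graphs of \cite{NB} have $p=1$.

\subsection{Bandlimited graphon signals and sampling}

Let $e_\nu(x):=e^{i2\pi\nu x}$. For $\m\in\mathbb N$, the space $\B$ of bandlimited signals consists of the functions $f=\sum_{\nu=-\m}^{\m-1}\hat f(\nu)e_\nu$. We regard $\hat f$ as a column vector in $\C^{2\m}$, so that $|\hat f|=\|f\|$. Discrete Fourier inversion gives
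\begin{equation}\label{nyquist}
f(x)=\sum_{j=0}^{2\m-1}f\Big(\frac j{2\m}\Big)s_\m\Big(x-\frac j{2\m}\Big),\qquad s_\m:=\frac1{2\m}\sum_{\nu=-\m}^{\m-1}e_\nu .
\end{equation}
Thus every linear functional of $f$ can be computed from $2\m$ samples. We also have
\begin{equation}\label{basic}
\sup|f|\leq\sqrt{2\m}\,\|f\|\qquad\text{and}\qquad\|\overline f-f\|\leq\frac{\|f'\|}{n}\leq\frac{2\pi\m}{n}\|f\|.
\end{equation}
The first bound is the Cauchy--Schwarz inequality. The second follows from $|f(x)-f(x_k)|^2\leq n^{-1}\int_{I_k}|f'|^2$ for $x\in I_k$.

\subsection{WNN and GNN architectures}

Let $N\in\mathbb N$, $t_j:=j/(2N)$, and $\rho_j:=\mathrm{ReLU}(\cdot-t_j)$. The \emph{weights} of our networks are $2N$ numbers $c_0(f),\dots,c_{2N-1}(f)$ that depend linearly on $f\in\B$. They do not depend on the graph. The main example is given by the \emph{sample weights} $c_j(f)=f(t_j)$ of \cite{NB}. We set
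\begin{equation}\label{gf}
g_f:=\sum_{j=0}^{2N-1}c_j(f)\rho_j .
\end{equation}
This function is continuous, vanishes at $0$, and is affine on each \emph{cell} $[t_j,t_{j+1}]$.

\paragraph{WNN architecture.} A bounded Borel mask $\G:[0,1]^2\to\C$ defines the graphon filter $Tg(x)=\int_0^1\G(x,y)W(x,y)g(y)\dd y$. The first layer sends the input $x$ to $(T\rho_j(x))_{j=0}^{2N-1}$. The second layer applies the weights and returns
\begin{equation}\label{wnn}
\Psi_f(x)=\sum_{j=0}^{2N-1}c_j(f)\,T\rho_j(x)=\int_0^1\G(x,y)W(x,y)g_f(y)\dd y .
\end{equation}
Masks never depend on $f$. Our WNN result needs only a degree condition.

\begin{assumption}\label{as:deg}
There are $\delta\in(0,1]$ and a Borel set $S\subset[0,1]^2$ such that $U:=W\chi_S$ satisfies $\int_0^1U(x,y)\dd y\geq\delta$ for every $x\in[0,1]$.
\end{assumption}

The set $S$ specifies where the filter may act, and one can take $S=[0,1]^2$. Some regularity is needed to relate the integrals of $W$ to its values on the grid.

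\begin{assumption}\label{as:bv}
There is $V\geq 0$ such that $\TV(U(x,\cdot))\leq V$ for every $x\in[0,1]$.
\end{assumption}

In \cite[Assumption 2.1]{NB}, $W$ is at least $\eta$ and is $K$-Lipschitz in $y$ on the band $|x-y|\leq\kappa$. We read this pointwise, as one must when $W$ is evaluated on a grid. Both of our assumptions then hold with $S$ equal to the band, $\delta=\eta\kappa$, and $V=2+2K\kappa$. They also hold for every stochastic block model with finitely many interval blocks and positive degrees, including bipartite models.

\paragraph{GNN architecture.} Replacing $T$ by the graph filter \eqref{filter} gives
\begin{equation}\label{gnn}
\Psi_{n,f}(x_k)=\sum_{j=0}^{2N-1}c_j(f)\,\mathfrak F(\rho_j)(x_k)=\sum_{l=1}^n\mathbf G_{kl}\mathbf A_{kl}\,g_f(x_l).
\end{equation}
We consider two masks. The \emph{fixed mask} is sampled from the mask of the WNN:
\begin{equation}\label{fixed}
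\mathbf G_{kl}:=\frac{\G(x_k,x_l)}{np},
\end{equation}
where $p=1$ for deterministic graphs. It is chosen before the edges are seen, so the filter is linear in $\mathbf A$, as it is in \cite{NB}.

The \emph{normalized mask} makes no reference to a graphon. Define the row vectors $\mathbf e(x):=(e_\nu(x))_\nu$ and $\mathbf a(y):=(g_{e_\nu}(y))_\nu$, so that $f(x)=\mathbf e(x)\hat f$ and $g_f(y)=\mathbf a(y)\hat f$. With $^+$ denoting the pseudoinverse, put
\begin{equation}\label{normalized}
\mathbf Q_k:=\sum_{l=1}^n\mathbf A_{kl}\,\mathbf a(x_l)^*\mathbf a(x_l),\qquad\mathbf G_{kl}:=\mathbf e(x_k)\,\mathbf Q_k^+\,\mathbf a(x_l)^* .
\end{equation}
The $2\m\times2\m$ matrix $\mathbf Q_k$ plays the role of the degree in mean aggregation. It is a sum over the neighbors of $k$ and does not involve the signal.

\begin{remark}\label{rem:one}{\it (one mask for all neurons)}
The mask in \cite{NB} varies with the neuron $j$. Unrestricted use of this freedom allows a degenerate solution. Take constant neurons, the weights $f(j/2\m)$, and the masks $s_\m(x-j/2\m)\chi_S(x,y)/\int_0^1U(x,z)\dd z$. By \eqref{nyquist} the WNN returns $f$, although the edges only ever carry a constant. Our constructions use a single mask, which excludes this solution. The lower bound in Theorem~\ref{thm:lower}(c) covers any number of masks.
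\end{remark}

\begin{remark}{\it (vector-valued signals)}
We state the results for scalar signals. The networks are linear in $f$, so they apply componentwise to signals with values in $\C^m$. The error estimates in Sections~\ref{sec:pfdet} and~\ref{sec:pfran} then hold as written, with constants independent of $m$.
\end{remark}

\section{Main Results}\label{sec:results}

We state a sampling theorem, its consequence for WNNs, two theorems on GNNs, and the lower bounds.

\subsection{A sampling theorem with erasures}

The next definition asks that $g_f$ retain a fixed share of its size when all but a proportion $\delta$ of $[0,1]$ is erased.

\begin{definition}\label{def:stable}
The weights are \emph{$(\delta,\Gamma)$-stable} if there is $\gamma>0$ such that
\begin{equation}\label{stable}
\frac1{2N}\sum_{j=1}^{2N}|g_f(t_j)|^2\leq\gamma^2\|f\|^2\qquad\text{and}\qquad\int_0^1w(y)|g_f(y)|\dd y\geq\frac\gamma\Gamma\|f\|
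\end{equation}
for all $f\in\B$ and all measurable $w:[0,1]\to[0,1]$ with $\int_0^1w\geq\delta$.
\end{definition}

Since $|g_f|^2$ is convex on each cell, the first inequality gives $\|g_f\|\leq\gamma\|f\|$, and so $\Gamma\geq1$. The second makes $f\mapsto g_f$ injective, and so $N\geq\m$.

\begin{theorem}\label{thm:samp}
Let $\m,N\in\mathbb N$ and $\delta\in(0,1]$.
\begin{enumerate}
\item[(a)] Let $N>\m$ and use the sample weights. For each nonzero $f\in\B$, the zeros of $g_f$ in $[0,1]$ lie in a union of at most $2\m+1$ closed intervals of total length at most $\m/N$.
\item[(b)] If $N>\m/\delta$, the sample weights are $(\delta,\Gamma)$-stable for some $\Gamma=\Gamma(\m,N,\delta)<\infty$.
\item[(c)] If $N\geq16\m/\delta$, there are $(\delta,\Gamma)$-stable weights with $\Gamma=10800\,\delta^{-3}$.
\end{enumerate}
\end{theorem}

The advantage of (c) is that $\Gamma$ does not depend on $\m$. These weights are obtained by multiplying $\hat f$ by a Gaussian matrix, drawn once, and taking second differences. We call them \emph{mixed weights}.

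\subsection{Generalization using WNNs}

\begin{theorem}\label{thm:wnn}
Let $W$ satisfy Assumption~\ref{as:deg}, and let the weights be $(\delta,\Gamma)$-stable. There is a bounded Borel mask $\G$, vanishing outside $S$, such that
\[
\Psi_f(x)=f(x)\qquad\text{for all }f\in\B\text{ and all }x\in[0,1].
\]
In particular, this holds for the sample weights with $N=\lfloor\m/\delta\rfloor+1$, that is, with at most $2\m/\delta+2$ weights.
\end{theorem}

The mask is defined in \eqref{mask} through a convex minimization in $2\m$ complex variables. From now on, the fixed mask \eqref{fixed} is the one sampled from this $\G$.

\subsection{Generalization on graphs and GNN transferability}

We abbreviate
\[
\mathcal E_n:=\frac{\Gamma(1+V)N\sqrt\m}{n}\qquad\text{and}\qquad Z_n:=\frac{n\m}{N}+2\m+1 .
\]

\begin{theorem}[Deterministic GNNs]\label{thm:det}
Let $f\in\B$ with $\|f\|=1$.
\begin{enumerate}
\item[(a)] Let $W$ satisfy Assumptions~\ref{as:deg} and~\ref{as:bv}, let the weights be $(\delta,\Gamma)$-stable, and let $n\geq2N$. On $G_n^{\rm det}$, the GNN with the fixed mask satisfies
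\[
\|\overline\Psi_{n,f}-f\|\leq C\mathcal E_n .
\]
\item[(b)] Let $N>\m$, and use the sample weights and the normalized mask on an arbitrary weighted graph. Then $\Psi_{n,f}(x_k)=f(x_k)$ at each vertex with more than $Z_n$ neighbors. If every vertex has more than $Z_n$ neighbors, then
\[
\|\overline\Psi_{n,f}-f\|\leq\frac{2\pi\m}{n}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Random GNNs]\label{thm:ran}
Let $f\in\B$ with $\|f\|=1$, let $p\in(0,1]$, and consider the graph $G_{n,p}^{\rm ran}$.
\begin{enumerate}
\item[(a)] Under the hypotheses of Theorem~\ref{thm:det}(a), the GNN with the fixed mask satisfies
\[
\|\overline\Psi_{n,f}-f\|\leq17\,\Gamma\sqrt{\frac{\m}{np}}+C\mathcal E_n
\]
with probability at least $1-e^{-np}$. The same bound holds for $(\E\|\overline\Psi_{n,f}-f\|^2)^{1/2}$.
\item[(b)] Let $\delta\in(0,1]$, $N\geq8\m/\delta$, and $n\geq24\m/\delta$. Let $W$ be any graphon with
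\begin{equation}\label{griddeg}
\sum_{l\neq k}W(x_k,x_l)\geq\frac{\delta n}{2},\qquad k=1,\dots,n.
\end{equation}
Use the sample weights and the normalized mask. With probability at least $1-n4^\m e^{-\delta np/8}$, the GNN is exact at every vertex for every signal in $\B$, and then $\|\overline\Psi_{n,f}-f\|\leq2\pi\m/n$. Moreover,
\begin{equation}\label{expmse}
\E\,\frac1n\sum_{k=1}^n|\Psi_{n,f}(x_k)-f(x_k)|^2\leq2\m\,4^\m e^{-\delta np/8}.
\end{equation}
\end{enumerate}
\end{theorem}

By \eqref{riemann}, Assumptions~\ref{as:deg} and~\ref{as:bv} imply \eqref{griddeg} whenever $n\geq2(V+1)/\delta$. If the vertex positions are independent and uniform, Assumption~\ref{as:bv} can be dropped from the mean square estimate in (a); see Remark~\ref{rem:iid}.

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Let $\m\in\mathbb N$.
\begin{enumerate}
\item[(a)] {\rm(Weights)} Let $R\in\mathbb N$. Let $W$ be the indicator of $\bigcup_{j=1}^R[\frac{j-1}R,\frac jR]^2$ or of the band $|x-y|\leq1/(3R)$. Fix a bounded mask and $M<(2\m-3)R$ neurons $\psi_j(y)=\mathrm{ReLU}(\alpha_jy+\beta_j)$. There is $f\in\B$ with $\|f\|=1$ such that
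\[
\inf_{b,c_1,\dots,c_M\in\C}\Big\|b+\sum_{j=1}^Mc_jT\psi_j-f\Big\|\geq\varepsilon_0,
\]
where $\varepsilon_0>0$ depends only on $\m$ and $R$.
\item[(b)] {\rm(Vertices)} If $n\geq\m$, every graph signal $g$ on $n$ vertices satisfies $\int_0^1|\overline g-e_{-\m}|\geq\m/n$.
\item[(c)] {\rm(Fixed masks)} Let $W\equiv1/2$. On $G_{n,p}^{\rm ran}$, consider networks
\[
\Psi_{n,f}(x_k)=b_f+\sum_{h=1}^H\sum_{l=1}^n\mathbf G^h_{kl}\mathbf A_{kl}\,g_f^h(x_l).
\]
Here the masks $\mathbf G^h$ are deterministic and independent of $f$, while $b_f\in\C$ and the functions $g_f^h$ are deterministic and depend arbitrarily on $f$. Then some $f\in\B$ with $\|f\|=1$ satisfies
\[
\E\|\overline\Psi_{n,f}-f\|^2\geq\frac{\mu}{\mu+np},\qquad\mu:=\max\{1,\m/H\}.
\]
\item[(d)] {\rm(Graph-dependent masks)} Let $W\equiv1/2$ and $n\geq\max\{2\m,n_0\}$, where $n_0$ is universal. Consider \eqref{gnn} on $G_{n,p}^{\rm ran}$, with any weights and any mask depending on the graph. If, with probability at least $1/2$, the network is exact at every vertex for every $f\in\B$, then $np\geq\max\{2\m,\log n\}$.
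\end{enumerate}
\end{theorem}

The band graphon and the constant graphon both satisfy the assumption of \cite{NB}.

\subsection{Ramifications of the results}\label{sec:ram}

\begin{enumerate}
\item Substituting Theorem~\ref{thm:samp} into Theorems~\ref{thm:det} and~\ref{thm:ran} gives the graph sizes needed for a given tolerance.

\begin{corollary}[GNN transferability]\label{cor}
Let $W$ satisfy Assumptions~\ref{as:deg} and~\ref{as:bv}, let $N=\lceil16\m/\delta\rceil$, and let $f\in\B$ with $\|f\|=1$. There is $C_*=C_*(\delta,V)$ such that, for every $\varepsilon\in(0,1)$, the bound $\|\overline\Psi_{n,f}-f\|\leq\varepsilon$ holds in the following cases.
\begin{enumerate}
\item[(i)] Use the mixed weights and the fixed mask, with $n\geq C_*\m^{3/2}/\varepsilon$. The bound holds on $G_n^{\rm det}$. If also $np\geq C_*\m/\varepsilon^2$, it holds on $G_{n,p}^{\rm ran}$ with probability at least $1-e^{-np}$.
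\item[(ii)] Use the sample weights and the normalized mask, with $n\geq C_*\m/\varepsilon$. The bound holds on $G_n^{\rm det}$. If also $np\geq C_*(\m+\log n)$, it holds on $G_{n,p}^{\rm ran}$ with probability at least $1-e^{-\delta np/16}$.
\end{enumerate}
Case (i) also holds for the sample weights if $C_*$ is allowed to depend on $\m$.
\end{corollary}

The outputs on any two graphs where the bound holds differ by at most $2\varepsilon$. One set of weights serves every $\varepsilon$, $n$, and $p$. For fixed $\m$ and $W$, and for $p=1$, the orders compare as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & \cite{NB} & fixed mask & normalized mask\\
\midrule
number of weights & $\varepsilon^{-10/9}$ & $\mathcal O(1)$ & $\mathcal O(1)$\\
vertices, deterministic & $\varepsilon^{-10/3}$ & $\varepsilon^{-1}$ & $\varepsilon^{-1}$\\
vertices, random & $\varepsilon^{-244/45}$ & $\varepsilon^{-2}$ & $\varepsilon^{-1}$\\
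error on graphs & $L^1$, interior & $L^2([0,1])$ & $L^2([0,1])$\\
\bottomrule
\end{tabular}
\end{center}

\item The orders in the last two columns are optimal. Theorem~\ref{thm:lower}(b) forces $\varepsilon^{-1}$ for any network. Part (c) forces $\varepsilon^{-2}$, in mean square, for any network with one layer of fixed masks followed by a linear readout, including that of \cite{NB}. With $H=1$, it shows that the condition $np\gtrsim\m/\varepsilon^2$ is sharp in $\m$ as well. For the block graphon in (a), we have $\delta=1/R$, and the least number of weights for exact reproduction lies between $(2\m-3)/\delta$ and $2\m/\delta+2$.

\item The order $(np)^{-1/2}$ is familiar as an upper bound on the distance between a GNN and its limit \cite{KBV,KV,YWT}. In our setting it cannot be improved with fixed masks, while the normalized mask replaces it by the exponential rate \eqref{expmse}. Expected degrees of order $\m+\log\varepsilon^{-1}$, independent of $n$, already give root mean square error $\varepsilon$ at the vertices. By Theorem~\ref{thm:lower}(d), the order $\m+\log n$ for exactness at all vertices is sharp.

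\item Theorem~\ref{thm:det}(b) does not require the graphs to converge or to resemble one another. With $N=\lceil2\m/\delta\rceil$, the same weights are exact on every graph with $n>6\m/\delta$ vertices and minimum degree at least $\delta n$.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:samp}}\label{sec:pfsamp}

In this section we write $M:=2N$.

\subsection{The sample weights}

For the sample weights, the slopes of $g_f$ are partial sums of samples. We interpolate these sums by a function with few zeros.

\begin{proof}[Proof of Theorem~\ref{thm:samp}(a)]
Replacing $f$ by $if$ does not change the zeros of $g_f$, so we may assume that $u:=\re f$ is not identically zero. Write $u=\sum_{|\nu|\leq\m}u_\nu e_\nu$, with $u_{-\nu}=\overline{u_\nu}$. Every zero of $g_f$ is a zero of $h:=\re g_f=\sum_ju(t_j)\rho_j$. Define
\[
F(t):=Mu_0t+\sum_{0<|\nu|\leq\m}u_\nu\,\frac{e_\nu(t)-1}{e_\nu(1/M)-1}.
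\]
The denominators are nonzero because $\m<M$. The function $F$ is real, $F(0)=0$, and $F(t+1/M)-F(t)=u(t)$. Hence the slope of $h$ on $[t_j,t_{j+1}]$ is
\[
u(t_0)+\dots+u(t_j)=F(t_{j+1}).
\]
The derivative $F'$ is a trigonometric polynomial of degree at most $\m$. It is nonzero because $u$ is nonzero, so it has at most $2\m$ zeros in $(0,1)$. By Rolle's theorem and $F(0)=0$, the function $F$ has at most $2\m$ zeros in $(0,1]$.

It follows that $h$ has slope zero on at most $2\m$ cells. On every other cell it has at most one zero, so its zero set has measure at most $2\m/M=\m/N$. Also, by the intermediate value theorem, the sequence of nonzero slopes changes sign at most $2\m$ times. Thus $[0,1]$ splits into at most $2\m+1$ closed intervals, with disjoint interiors, on each of which $h$ is monotone. On each of these, the zero set of $h$ is empty or a closed interval. This proves the claim.
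\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:samp}(b)]
The first inequality in \eqref{stable} holds for some $\gamma$ because $\B$ is finite-dimensional. Let $\phi(f)$ be the infimum of $\int w|g_f|$ over the functions $w$ in Definition~\ref{def:stable}. Then $\phi$ is positively homogeneous. It is continuous, since $|\phi(f_1)-\phi(f_2)|\leq\|g_{f_1-f_2}\|$.

If $f\neq0$, the zero set of $g_f$ has measure at most $\m/N<\delta$ by (a). So for some $s>0$, the set $\{|g_f|\leq s\}$ has measure $\delta'<\delta$, and $\phi(f)\geq s(\delta-\delta')>0$. By compactness, $\phi$ has a positive minimum on the unit sphere of $\B$. This gives the second inequality.
\end{proof}

\subsection{The mixed weights}

The following lemma is a variant of the result of \cite{Wang}. We include the net argument in order to obtain the dependence on $\delta$.

\begin{lemma}\label{lem:gauss}
Let $D\geq2$, $M\geq16D/\delta$, and $\tau:=\delta/50$. Let $\mathbf Z\in\C^{M\times D}$ have independent entries with density $\pi^{-1}e^{-|z|^2}$. With probability at least $4/5$, every unit vector $v\in\C^D$ has the following properties: $|\mathbf Zv|\leq6\sqrt M$, and at most $\delta M/2$ entries of $\mathbf Zv$ have modulus at most $\tau$.
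\end{lemma}

\begin{proof}
We use two standard facts \cite[Corollary 4.2.13 and Theorem 2.3.1]{Ver}. The unit sphere of $\C^D$ has a $\theta$-net with at most $(1+2/\theta)^{2D}$ points. A binomial variable $X$ satisfies $\Prob(X\geq s)\leq(e\,\E X/s)^s$ for $s>\E X$.

For a fixed unit vector $v$, the variables $|(\mathbf Zv)_j|^2$ are independent exponentials of mean one. Markov's inequality for $e^{|\mathbf Zv|^2/2}$ gives $\Prob(|\mathbf Zv|^2>9M)\leq2^Me^{-9M/2}$. The operator norm of $\mathbf Z$ is at most twice the maximum of $|\mathbf Zv|$ on a $\frac12$-net. It therefore exceeds $6\sqrt M$ with probability at most $5^{2D}2^Me^{-9M/2}\leq e^{-3M}$.

Next put $s:=\delta M/4\geq4D$ and $\theta:=\tau\sqrt\delta/12$. Let $X(v)$ count the entries of $\mathbf Zv$ of modulus at most $2\tau$. It is binomial with mean at most $4\tau^2M$, so
\[
\Prob(X(v)\geq s)\leq\Big(\frac{16e\tau^2}{\delta}\Big)^s\leq\Big(\frac{\delta}{57}\Big)^{4D}.
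\]
Choose a $\theta$-net with at most $(3/\theta)^{2D}=(1800^2\delta^{-3})^D$ points. Except with probability $(1800^2/57^4)^D\leq3^{-D}$, we have $X(v')<s$ at every point $v'$ of this net.

The two exceptional probabilities sum to less than $1/5$. Suppose that neither event occurs. Given a unit vector $v$, choose $v'$ in the net with $|v-v'|\leq\theta$. Then $|\mathbf Z(v-v')|^2\leq36M\theta^2=s\tau^2$, so at most $s$ entries of $\mathbf Z(v-v')$ exceed $\tau$ in modulus. At every other index, $|(\mathbf Zv)_j|\leq\tau$ implies $|(\mathbf Zv')_j|\leq2\tau$. Hence at most $2s=\delta M/2$ entries of $\mathbf Zv$ have modulus at most $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:samp}(c)]
Fix a matrix $\mathbf Z$ with the properties in Lemma~\ref{lem:gauss}, for $D=2\m$. Put $z_j:=(\mathbf Z\hat f)_j$ for $1\leq j\leq M$, put $z_0=z_{-1}:=0$, and define
\[
c_j(f):=M(z_{j+1}-2z_j+z_{j-1}),\qquad j=0,\dots,M-1.
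\]
The slope of $g_f$ on $[t_j,t_{j+1}]$ is $M(z_{j+1}-z_j)$, so $g_f(t_j)=z_j$. The first inequality in \eqref{stable} thus holds with $\gamma=6$.

Let $\|f\|=1$ and $\Omega:=\{y\in[0,1]:|g_f(y)|\leq\delta\tau/9\}$. The cells $[t_{j-1},t_j]$ with $|z_j|\leq\tau$ have total length at most $\delta/2$. If any other cell meets $\Omega$, the slope of $g_f$ there has modulus at least $8\tau M/9$. Two points of $\Omega$ in that cell are then at distance at most
\[
\frac{2\delta\tau/9}{8\tau M/9}=\frac{\delta}{4M}.
\]
So $\Omega$ has measure at most $3\delta/4$. For each $w$ in Definition~\ref{def:stable}, we conclude that
\[
\int_0^1w|g_f|\geq\frac{\delta\tau}{9}\cdot\frac\delta4=\frac{\delta^3}{1800}.
\]
This is the second inequality in \eqref{stable}, with $\Gamma=10800\,\delta^{-3}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:wnn}}\label{sec:pfwnn}

For each $x$, we must represent $f\mapsto f(x)$ as an integral of $g_f$ against a bounded function. We obtain this function from a minimization problem, which also lets us control its measurability in $x$ and its variation in $y$.

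\begin{proof}[Proof of Theorem~\ref{thm:wnn}]
Let $\gamma$ be as in \eqref{stable}, and set
\begin{equation}\label{lambda}
\lambda:=2\sqrt{2\m}\,\Gamma/\gamma .
\end{equation}
For $x\in[0,1]$ and $u\in\B$, define
\[
J_x(u):=\lambda\int_0^1\sqrt{1+|g_u(y)|^2}\;U(x,y)\dd y-\re u(x).
\]
Applying \eqref{stable} with $w=U(x,\cdot)$, together with \eqref{basic}, gives $J_x(u)\geq\sqrt{2\m}\,\|u\|$. So the continuous function $J_x$ attains its minimum. If $u\neq u'$, then \eqref{stable} shows that $g_u\neq g_{u'}$ on a set of positive $U(x,y)\dd y$ measure. As $z\mapsto\sqrt{1+|z|^2}$ is strictly convex on $\C$, the function $J_x$ is strictly convex. Its minimizer $u_x$ is therefore unique.

The map $x\mapsto u_x$ is Borel. Indeed, for a closed ball $B\subset\B$, we have $u_x\in B$ exactly when $\inf_BJ_x=\inf_{\B}J_x$. Both infima can be taken over fixed countable dense sets, and $x\mapsto J_x(u)$ is Borel for each $u$. We define
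\begin{equation}\label{mask}
\G(x,y):=\lambda\,\chi_S(x,y)\,\varphi_x(y),\qquad\varphi_x(y):=\frac{g_{u_x}(y)^*}{\sqrt{1+|g_{u_x}(y)|^2}},
\end{equation}
where $^*$ denotes complex conjugation. This mask is Borel, vanishes outside $S$, and satisfies $|\G|\leq\lambda$.

For $f\in\B$, the function $t\mapsto J_x(u_x+tf)$ of a real variable has derivative zero at $t=0$. Differentiating under the integral, which is allowed because $g_f$ is bounded, yields
\[
\re\bigg(\lambda\int_0^1\varphi_x(y)g_f(y)U(x,y)\dd y\bigg)=\re f(x).
\]
By \eqref{wnn}, this says $\re\Psi_f(x)=\re f(x)$. The same identity for $if$ gives equality of the imaginary parts.
\end{proof}

\section{Proof of Theorem~\ref{thm:det}}\label{sec:pfdet}

With the fixed mask, the GNN output is a Riemann sum for the integral \eqref{wnn}. The following estimates are proved in Subsection~\ref{sec:size}. The second is used for random graphs.

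\begin{lemma}\label{lem:size}
Assume the hypotheses of Theorem~\ref{thm:det}(a). For $x\in[0,1]$, let $h_x(y):=\G(x,y)W(x,y)g_f(y)$. Then
\begin{enumerate}
\item[(a)] $\TV(h_x)+\sup|h_x|\leq C\,\Gamma(1+V)N\sqrt\m$,
\item[(b)] $\frac1n\sum_{l=1}^n|\G(x,x_l)g_f(x_l)|^2\leq32\,\m\Gamma^2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
(a) By Theorem~\ref{thm:wnn}, \eqref{gnn}, and \eqref{fixed},
\[
f(x_k)=\int_0^1h_{x_k}(y)\dd y\qquad\text{and}\qquad\Psi_{n,f}(x_k)=\frac1n\sum_{l\neq k}h_{x_k}(x_l).
\]
Lemma~\ref{lem:size}(a) and \eqref{riemann} give $|\Psi_{n,f}(x_k)-f(x_k)|\leq C\mathcal E_n$ for every $k$. By \eqref{basic}, $\|\overline\Psi_{n,f}-f\|\leq C\mathcal E_n+2\pi\m/n$. The last term is at most $2\pi\mathcal E_n$, since $\Gamma\geq1$ and $N\geq\m$.

(b) Substituting \eqref{normalized} into \eqref{gnn} gives
\begin{equation}\label{proj}
\Psi_{n,f}(x_k)=\mathbf e(x_k)\,\mathbf Q_k^+\mathbf Q_k\,\hat f .
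\end{equation}
So the network is exact at $k$, for every signal, whenever $\mathbf Q_k$ is invertible. For $u\in\B$, we have
\begin{equation}\label{gram}
\hat u^*\mathbf Q_k\hat u=\sum_{l=1}^n\mathbf A_{kl}|g_u(x_l)|^2 .
\end{equation}
If $\mathbf Q_k$ is singular, there is therefore a nonzero $u$ such that $g_u$ vanishes at all neighbors of $k$. A closed interval of length $\ell$ contains at most $n\ell+1$ grid points. Hence Theorem~\ref{thm:samp}(a) gives
\begin{equation}\label{zeros}
\#\{l:g_u(x_l)=0\}\leq Z_n\qquad\text{for every nonzero }u\in\B .
\end{equation}
Thus $\mathbf Q_k$ is invertible when $k$ has more than $Z_n$ neighbors. If this holds for all $k$, then $\overline\Psi_{n,f}=\overline f$, and \eqref{basic} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:size}}\label{sec:size}

Let $M:=2N$ and $z_j:=g_f(t_j)$, so that $z_0=0$. From \eqref{stable},
\begin{equation}\label{zj}
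\sum_j|z_j|^2\leq\gamma^2M,\qquad\sum_j|z_j|\leq\gamma M,\qquad\sup|g_f|=\max_j|z_j|\leq\gamma\sqrt M .
\end{equation}

For (a), we first bound the variation of $\varphi_x$ on a cell. As $y$ crosses the cell, the point $(g_{u_x}(y)^*,1)\in\C\times\mathbb R$ moves at constant velocity along a segment that avoids the origin. Its radial projection onto the unit sphere moves monotonically along a great circle, through an angle less than $\pi$. The first component of this projection is $\varphi_x(y)$. So $\varphi_x$ has variation at most $\pi$ on each cell.

Since $|\varphi_x|\leq1$, the variation of $\varphi_xg_f$ on $[t_j,t_{j+1}]$ is at most $(\pi+1)(|z_j|+|z_{j+1}|)$. Summing and using \eqref{zj} gives $\TV(\varphi_xg_f)\leq9\gamma M$. Now $h_x=\lambda\,U(x,\cdot)\varphi_xg_f$ and $0\leq U\leq1$, so
\[
\TV(h_x)+\sup|h_x|\leq\lambda\gamma\big(9M+(V+1)\sqrt M\big).
\]
By \eqref{lambda}, $\lambda\gamma=2\sqrt{2\m}\,\Gamma$, and (a) follows.

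For (b), each interval $[t_j,t_{j+1})$ contains at most $n/M+1\leq2n/M$ grid points, and $|g_f|^2\leq|z_j|^2+|z_{j+1}|^2$ on it. Hence $\frac1n\sum_l|g_f(x_l)|^2\leq4\gamma^2$. Since $|\G|\leq\lambda$ and $4\lambda^2\gamma^2=32\m\Gamma^2$, the proof is complete. \qed

\section{Proof of Theorem~\ref{thm:ran}}\label{sec:pfran}

For the fixed mask, we apply a concentration inequality for convex functions to the $L^2$ norm of the fluctuation.

\begin{theorem}[{\cite[Theorem 6.10]{BLM}}]\label{thm:blm}
Let $\xi$ be a random vector with independent coordinates in $[0,1]$. Let $Y$ be a convex function on the unit cube that is $L$-Lipschitz for the Euclidean norm. Then $\Prob(Y(\xi)>\E Y(\xi)+Lt)\leq e^{-t^2/2}$ for all $t>0$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:ran}(a)]
By \eqref{fixed}, $\E\Psi_{n,f}$ is the output of the GNN on $G_n^{\rm det}$. Theorem~\ref{thm:det}(a) gives $\|\E\overline\Psi_{n,f}-f\|\leq C\mathcal E_n$. It remains to bound $Y:=\|\overline\Psi_{n,f}-\E\overline\Psi_{n,f}\|$.

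Put $\beta_{kl}:=\G(x_k,x_l)g_f(x_l)/(np)$. As a function of the edge variables $\xi=(\xi_{kl})_{k>l}$, with $\xi_{lk}=\xi_{kl}$, we have
\[
Y(\xi)^2=\frac1n\sum_{k=1}^n\Big|\sum_{l\neq k}\beta_{kl}\big(\xi_{kl}-pW(x_k,x_l)\big)\Big|^2 .
\]
Lemma~\ref{lem:size}(b) gives $\sum_l|\beta_{kl}|^2\leq32\m\Gamma^2/(np^2)$. For fixed $k$, the $\xi_{kl}$ are independent with variances at most $p$. Hence
\begin{equation}\label{EY}
\E Y^2\leq\frac{32\m\Gamma^2}{np},
\end{equation}
which proves the mean square bound.

The function $Y$ is a norm of an affine function of $\xi$, so it is convex. By the triangle and Cauchy--Schwarz inequalities,
\[
|Y(\xi)-Y(\xi')|^2\leq\frac1n\cdot\frac{32\m\Gamma^2}{np^2}\sum_k\sum_{l\neq k}|\xi_{kl}-\xi'_{kl}|^2=\frac{64\m\Gamma^2}{n^2p^2}\,|\xi-\xi'|^2 .
\]
Apply Theorem~\ref{thm:blm} with $L=8\Gamma\sqrt\m/(np)$ and $t=\sqrt{2np}$. Together with \eqref{EY}, it gives
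\[
Y\leq(\sqrt{32}+8\sqrt2)\,\Gamma\sqrt{\frac{\m}{np}}\leq17\,\Gamma\sqrt{\frac{\m}{np}}
\]
with probability at least $1-e^{-np}$.
\end{proof}

For the normalized mask, we reveal the neighbors of a vertex in random order and track the signals that they fail to detect.

\begin{proof}[Proof of Theorem~\ref{thm:ran}(b)]
Fix $k$. Let $q_l:=pW(x_k,x_l)$ for $l\neq k$, and let $\Lambda:=\sum_{l\ne k}q_l\geq\delta np/2$. The hypotheses give $Z_n\leq\delta n/8+3\m\leq\delta n/4$. By \eqref{zeros}, every nonzero $u\in\B$ satisfies
\begin{equation}\label{half}
\sum_{l\neq k:\;g_u(x_l)=0}q_l\leq pZ_n\leq\frac\Lambda2 .
\end{equation}
Let $l_1,l_2,\dots$ be independent indices with law $(q_l/\Lambda)_{l\neq k}$. Let $P$ be an independent Poisson variable of mean $\Lambda$. The set $\{l_1,\dots,l_P\}$ contains each $l\ne k$ independently with probability $1-e^{-q_l}\leq q_l$. It can therefore be coupled to be a subset of the neighbors of $k$.

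For $t\geq0$, let $d_t$ be the dimension of
\[
\mathcal V_t:=\{u\in\B:g_u(x_{l_1})=\dots=g_u(x_{l_t})=0\},
\]
so that $d_0=2\m$. Condition on $l_1,\dots,l_t$, and suppose that $d_t>0$. Applying \eqref{half} to one nonzero element of $\mathcal V_t$ shows that $d_{t+1}\leq d_t-1$ with probability at least $1/2$. Thus $\Phi_t:=2^{d_t}\chi_{\{d_t>0\}}$ satisfies $\E\Phi_{t+1}\leq\frac34\E\Phi_t$, and $\Prob(d_t>0)\leq4^\m(3/4)^t$. By \eqref{gram} and the coupling,
\begin{equation}\label{singular}
\Prob(\mathbf Q_k\text{ is singular})\leq\Prob(d_P>0)\leq4^\m\,\E\big[(3/4)^P\big]=4^\m e^{-\Lambda/4}\leq4^\m e^{-\delta np/8}.
\end{equation}
A union bound over $k$, with \eqref{proj} and \eqref{basic}, proves the first assertion.

Finally, $\mathbf I-\mathbf Q_k^+\mathbf Q_k$ is an orthogonal projection. By \eqref{proj}, the error at $k$ is always at most $|\mathbf e(x_k)||\hat f|=\sqrt{2\m}$, and it is zero when $\mathbf Q_k$ is invertible. So \eqref{singular} implies \eqref{expmse}.
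\end{proof}

\begin{remark}\label{rem:iid}{\it (random positions)}
Replace the grid by independent uniform points $X_1,\dots,X_n$, and suppose only that Assumption~\ref{as:deg} holds and that the weights are $(\delta,\Gamma)$-stable. Let $\|f\|=1$. Given $X_k$, the $n-1$ variables $\G(X_k,X_l)\mathbf A_{kl}g_f(X_l)/p$ are independent. They have mean $f(X_k)$ by Theorem~\ref{thm:wnn}, and second moment at most $\lambda^2\|g_f\|^2/p\leq8\m\Gamma^2/p$. With the fixed mask, we therefore have
\[
\E|\Psi_{n,f}(X_k)-f(X_k)|^2\leq\frac{8\m\Gamma^2}{np}+\frac1{n^2}.
\]
No regularity of $W$ is needed here.
\end{remark}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:pflower}

\begin{proof}[Proof of (a)]
Each neuron has at most one breakpoint. So one of the $R$ intervals $(\frac{j-1}R,\frac jR)$, call it $I$, contains at most $M/R$ breakpoints. The restrictions of the neurons to $I$ span a space of dimension at most $M/R+2$. Let $I'$ be the middle third of $I$. For both graphons and every $x\in I'$, the function $W(x,\cdot)$ vanishes almost everywhere outside $I$.

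The restrictions to $I'$ of all outputs $b+\sum_jc_jT\psi_j$ therefore lie in one space of dimension at most $M/R+3<2\m$. Some $f\in\B$ with $\|f\|=1$ is orthogonal to this space in $L^2(I')$. Its distance from every output is at least
\[
\|f\|_{L^2(I')}\geq\varepsilon_0:=\min\big\{\|u\|_{L^2(I')}:u\in\B,\ \|u\|=1\big\}.
\]
The minimum is positive because a nonzero trigonometric polynomial cannot vanish on an interval. By translation invariance, it depends only on $\m$ and $R$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $x$ lie in the left half of $I_k$, and put $x':=x+1/(2n)$. Then $\overline g(x)=\overline g(x')$, so
\[
|\overline g(x)-e_{-\m}(x)|+|\overline g(x')-e_{-\m}(x')|\geq|e_{-\m}(x)-e_{-\m}(x')|=2\sin\frac{\pi\m}{2n}\geq\frac{2\m}{n}.
\]
Integrating over these half intervals, whose total length is $1/2$, gives the claim.
\end{proof}

\begin{proof}[Proof of (c)]
Let $q:=p/2$. We average the error over the $d:=2\m-1$ nonconstant modes $e_\nu\in\B$; all sums over $\nu$ below omit $\nu=0$. Define the step functions
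\[
\omega_l^h:=\sum_{k\neq l}\mathbf G^h_{kl}\chi_{I_k},\qquad v_{\nu l}:=\sum_{h=1}^Hg^h_{e_\nu}(x_l)\,\omega_l^h .
\]
The off-diagonal entries in each row of $\mathbf A$ are independent Bernoulli variables of mean $q$. Splitting the error into bias and variance gives
\begin{equation}\label{biasvar}
\E\|\overline\Psi_{n,e_\nu}-e_\nu\|^2=\Big\|b_{e_\nu}+q\sum_lv_{\nu l}-e_\nu\Big\|^2+q(1-q)\sum_l\|v_{\nu l}\|^2 .
\end{equation}
Put $\sigma:=\frac qd\sum_{\nu,l}\langle v_{\nu l},e_\nu\rangle$. Constants are orthogonal to $e_\nu$, so the first term on the right of \eqref{biasvar} is at least $|1-q\sum_l\langle v_{\nu l},e_\nu\rangle|^2$. By convexity, its average over $\nu$ is at least $|1-\sigma|^2$.

Let $\Pi_l$ be the orthogonal projection onto the span of $\omega_l^1,\dots,\omega_l^H$. It has rank at most $H$ and the $e_\nu$ are orthonormal, so $\sum_\nu\|\Pi_le_\nu\|^2\leq\min\{H,d\}$. Since $\langle v_{\nu l},e_\nu\rangle=\langle v_{\nu l},\Pi_le_\nu\rangle$, the Cauchy--Schwarz inequality yields
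\[
|\sigma|^2\leq\frac{q^2}{d^2}\,n\min\{H,d\}\sum_{\nu,l}\|v_{\nu l}\|^2 .
\]
Using $(1-q)/q\geq1/p$ and $d\geq\m$, we find that the average of the second term in \eqref{biasvar} is at least
\[
\frac{(1-q)\,d}{qn\min\{H,d\}}\,|\sigma|^2\geq\frac{\mu}{np}\,|\sigma|^2 .
\]
The average of \eqref{biasvar} is thus at least
\[
\min_{\sigma\in\C}\Big(|1-\sigma|^2+\frac{\mu}{np}|\sigma|^2\Big)=\frac{\mu}{\mu+np},
\]
and one of the modes satisfies the claimed bound.
\end{proof}

\begin{proof}[Proof of (d)]
For $\Sigma\subset\{1,\dots,n\}$, let $\mathcal L(\Sigma)$ be the span of the functionals $f\mapsto g_f(x_l)$, $l\in\Sigma$, on $\B$. If the network is exact at $k$ for every $f$, then the functional $f\mapsto f(x_k)$ belongs to $\mathcal L(\Sigma_k)$, where $\Sigma_k$ is the set of neighbors of $k$.

Now let $\Sigma$ contain each index independently with probability $p/2$. Then $\Sigma\setminus\{k\}$ has the law of $\Sigma_k$. So for each $k$, the functional $f\mapsto f(x_k)$ belongs to $\mathcal L(\Sigma)$ with probability at least $1/2$. The evaluations at $x_1,\dots,x_{2\m}$ are linearly independent on $\B$, by the Vandermonde determinant. At most $\#\Sigma$ of them can therefore belong to $\mathcal L(\Sigma)$. Taking expectations gives $\m\leq\E\#\Sigma=np/2$.

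If $np<\log n$, the edge probability is less than $(\log n)/(2n)$. At edge probability $(\log n)/(2n)$, an isolated vertex exists with probability tending to one \cite{ER}, and lowering the edge probability only makes this more likely. At an isolated vertex the output is zero, which is wrong for $f\equiv1$. For $n\geq n_0$, this contradicts the hypothesis.
\end{proof}

\section{Discussion}\label{sec:disc}

For two-layer networks with one filter, the number of weights needed to reproduce bandlimited signals is governed by the bandwidth and the minimum degree, and it stays bounded as the tolerance tends to zero. On random graphs, a mask fixed in advance has optimal error of order $\sqrt{\m/(np)}$ for large $n$. A mask computed from the graph can be exact at all vertices from $np\asymp\m+\log n$ onward.

Some dependences are not settled. We do not claim that the factor $\delta^{-3}$ in Theorem~\ref{thm:samp}(c) is optimal. For the fixed mask on deterministic graphs, the upper bound $\m^{3/2}/n$ and the lower bound $\m/n$ differ by $\sqrt\m$. The stability constant of the sample weights comes from compactness, and the results for the normalized mask assume exact arithmetic; the matrices $\mathbf Q_k$ may be badly conditioned for large $\m$. Our fixed mask also uses the whole function $U(x,\cdot)$, whereas the masks of \cite{NB} and of Remark~\ref{rem:one} use only its mean. We do not know the optimal number of weights for a single fixed mask with that limited information.

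Finally, as in \cite{NB}, the vertex positions are inputs to the network. When positions are known, a predictor that may bypass the graph has no need of it \cite{KV}. Our theorems concern networks whose output must pass through the filter. It would be interesting to obtain sharp bounds when the positions have to be inferred from the edges.

\end{document}
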